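\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\sfK}{\mathsf K}
\newcommand{\sfG}{\mathsf G}
\newcommand{\vep}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title[The Price of an Unknown Covariate Distribution]{The Price of an Unknown Covariate Distribution in Paired Conditional Two-Sample Testing}
\author{Claude}
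\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The nearest-neighbor test of Chatterjee, Niu, and Bhattacharya compares two conditional distributions from paired responses without any knowledge of the covariate distribution. We study what this freedom must cost in power. Suppose that the covariate lies in $[0,1]^d$, that the difference of the conditional mean embeddings is H\"older with exponent $s$ and constant $L$, and that the paired kernel differences have noise level $\sigma\le L$. The goal is to detect an expected conditional maximum mean discrepancy of $\vep$. Put $B=(L/\vep)^{d/s}$ and let $\vep/\sigma$ be a small constant. The sample complexity is of order $B^{1/2}$ when the covariate distribution is known. When it is arbitrary and unknown, we show that for $d\ge3$ the sample complexity is
$$B^{\max\{2/3,\ 4s/(4s+d)\}}.$$
This holds up to constants if $d\ge4$ and $s\notin\{d/2,3d/4\}$, and up to logarithms otherwise. For $s>d/2$ the exponent exceeds the $2/3$ of discrete closeness testing, and it tends to $1$ with the smoothness. The lower bound hides the covariates near the zero set of the signal, and it survives unlimited resampling from one of the conditional distributions. To the same precision, we determine the dependence on small $\vep/\sigma$ and on the number of additional unlabeled covariates. For $d\geq 3$, $s>3d/4$, and small fixed $\vep/\sigma$, we also show that every test based on a $K$-nearest-neighbor graph needs polynomially more samples than the optimum.
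\end{abstract}

\maketitle

\section{Introduction}

In the paired conditional two-sample problem, two responses $X$ and $Y$ are recorded at each value of a covariate $Z$. From independent copies $(X_u,Y_u,Z_u)$, $1\le u\le n$, one has to test
\begin{equation}\label{eq:H0}
H_0:\ P_{X|Z}=P_{Y|Z}\quad\text{almost surely}.
\end{equation}
Let $\sfK$ be a kernel on the response space, with reproducing kernel Hilbert space $\cH$, and write
$$D=\sfK(X,\cdot)-\sfK(Y,\cdot),\qquad g(z)=\E[D\mid Z=z].$$
Chatterjee, Niu, and Bhattacharya \cite{CNB} measure the departure from \eqref{eq:H0} by the \emph{expected conditional maximum mean discrepancy}, $\mathrm{ECMMD}^2=\E\|g(Z)\|_\cH^2$. They estimate it by averaging $\langle D_u,D_v\rangle_\cH$ over the edges of the $K$-nearest-neighbor ($K$-NN) graph of the covariates. Pairing makes each summand centered under $H_0$, whatever the covariate distribution $P_Z$ may be. As a result, their test is asymptotically valid and consistent without an estimate of $P_Z$.

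It is natural to hope that this can be strengthened, so that a test which does not know $P_Z$ is about as powerful as one which does. We show that it cannot, and we compute the loss. The comparison is relevant to the applications in \cite{CNB}.

\begin{example}[Validation of emulators]
When an emulator is compared with a simulator, $Z$ is the input parameter and $P_Z$ is the prior. So $P_Z$ is known, although the tests of \cite{CNB} do not use it. If the two programs are driven by common random numbers, the noise level $\E[\|D\|_\cH^2\mid Z]$ can be small. For this reason we keep track of the noise level throughout.
\end{example}

\begin{example}[Calibration]
In a calibration test, $Z$ is the output of a trained predictor. Its distribution is unknown and may concentrate near a low-dimensional set, so upper and lower bounds on a density are hard to justify. On the other hand, each unlabeled input gives a new draw from $P_Z$, and one would like to know what such draws are worth.
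\end{example}

\subsection{Summary of Results}

Let $Z\in[0,1]^d$ and $\E[\|D\|_\cH^2\mid Z]\le\sigma^2$. We consider alternatives with $\mathrm{ECMMD}\ge\vep$ for which $g$ is H\"older with exponent $s$ and constant $L$. We assume that $\sigma\le L$ and that $\vep/\sigma$ is small. The lower bounds also require two response values at kernel distance $\sigma$. Put $B=(L/\vep)^{d/s}$, which is the order of the number of polynomial pieces needed to describe such a function to accuracy $\vep$. When $P_Z$ is known, the sample complexity has the classical order $\sqrt B\,\sigma^2/\vep^2$ (Proposition \ref{ppn:known}). Our results for unknown $P_Z$ are as follows.

\begin{itemize}
\item For $d\ge4$ and $s\notin\{d/2,3d/4\}$, the sample complexity is of order $\sqrt B\,\sigma^2/\vep^2+\Psi$, where
\begin{equation}\label{eq:Psi}
\Psi=\begin{cases}
B^{2/3}(\sigma/\vep)^{4/3}& s\le d/2,\\
(\sigma L/\vep^2)^{4d/(4s+d)}& d/2<s\le 3d/4,\\
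(\sigma/\vep)^2(L/\sigma)^{4d/(4s+d)}& s>3d/4.
\end{cases}
\end{equation}
For $d=3$, and at the two excluded values of $s$, this holds up to logarithms (Corollary \ref{cor:main}). When $s>d/2$ and $\vep/\sigma$ is fixed, $\Psi\asymp B^{4s/(4s+d)}$. Thus not knowing $P_Z$ can nearly square the sample size.

\item The lower bound (Theorem \ref{thm:lower}) holds even if $P_{X|Z}$ is known. It therefore applies to the resampling and derandomized tests of \cite{CNB}, with any number of resamples.

\item The upper bound (Theorem \ref{thm:upper}) holds in every dimension, with finite-sample error control and no condition on $P_Z$. The statistic keeps the summands of \cite{CNB}. It replaces the $K$-NN graph by multiscale weights that are built from a pilot sample of covariates.

\item Both bounds allow additional unlabeled covariates, and they match to the same precision for every number of them.

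\item For $d\ge3$, a test that sees the covariates only through a $K$-NN graph needs at least order $\sigma L/\vep^2$ observations, whatever $K$ and $s$ are (Proposition \ref{ppn:knn}). For $s>3d/4$ and fixed $\vep/\sigma$, this exceeds the optimum by a power of $L/\sigma$.
\end{itemize}

The last two lines of \eqref{eq:Psi} are the main contribution. They dominate only when $L/\sigma$ is large, that is, when the pairing is strong or the signal may vary quickly (Remark \ref{rem:fixed}). For $d\le2$ and $s>d/2$ we do not determine the sample complexity in general.

\subsection{Related Work}

The order $\sqrt B\,\sigma^2/\vep^2$ is due to Ingster; see \cite{IS}. Versions for regression and for calibration were obtained by Guerre and Lavergne \cite{GL} and by Lee, Huang, Hassani, and Dobriban \cite{TCal}, under regularity conditions on the design. Aronow and Lopatto \cite{AL} recently removed design smoothness from the related problem of adaptive confidence sets, for densities bounded above and below. Spectrally regularized tests \cite{HSL,HS,SLZ} learn their weights from a separate or auxiliary sample, as ours does. Our alternatives are defined by Euclidean smoothness, and the worst case is taken over all designs.

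The closest lower bounds come from discrete distribution testing. Comparing two unknown distributions on $B$ points requires order $B^{2/3}$ samples \cite{Batu,CDVV}, and the trade-off between unequal sample sizes is also known \cite{BV,DK}. The first line of \eqref{eq:Psi} is the H\"older form of these results. We claim no new idea for its lower bound. We also borrow from this literature the use of signal-free cells to mask coincidences, and our use of a pilot sample is in the spirit of flattening \cite{DK}.

Exponents above $2/3$ are known for closeness testing with respect to unions of intervals or rectangles \cite{DKN,DKL}. Unknown covariate distributions are also known to make property testing \cite{BFH} and the estimation of explained variance \cite{KV} harder. We are not aware of earlier work that obtains the exponent $4s/(4s+d)$ of $B$, or that uses the zero-set construction behind it.

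For conditional two-sample problems, Lee, Cha, and Kim \cite{LCK} prove an impossibility result for unpaired samples, where the obstacle is the Type I error. Song, Ma, Yang, and Shao \cite{SMYS} find minimax rates for deciding which of two generators has the smaller ECMMD. That hypothesis is different from \eqref{eq:H0}.

\section{Testing with an Arbitrary Covariate Distribution}\label{sec:setup}

Let $\sfK$ be a measurable positive definite kernel on a Polish space, with $\cH$ separable. We consider distributions of $(X,Y,Z)$ for which $Z\in[0,1]^d$ and both $\sfK(X,X)^{1/2}$ and $\sfK(Y,Y)^{1/2}$ are integrable. The dependence between $X$ and $Y$ given $Z$ is unrestricted, apart from the following bound.

\begin{assumption}\label{as:noise}
$\E[\|D\|_\cH^2\mid Z]\le\sigma^2$ almost surely.
\end{assumption}

\begin{assumption}\label{as:smooth}
The function $g$ has a version on $[0,1]^d$ with the following property. For every $z_0$ there is an $\cH$-valued polynomial $g_{z_0}$ of degree less than $s$ such that $\|g(z)-g_{z_0}(z)\|_\cH\le L\|z-z_0\|_\infty^s$ for all $z$.
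\end{assumption}

Let $\mathcal P_0$ consist of the distributions satisfying \eqref{eq:H0} and Assumption \ref{as:noise}. Let $\mathcal P_1$ consist of those satisfying both assumptions and $\mathrm{ECMMD}\ge\vep$. Fix $\alpha\in(0,1/2)$.

\begin{definition}
Let $m\ge n$. Suppose we observe $n$ independent triples and $m-n$ further independent draws from $P_Z$. The pair $(n,m)$ is \emph{feasible} if some test has Type I error at most $\alpha$ on $\mathcal P_0$ and Type II error at most $\alpha$ on $\mathcal P_1$. We write $n^*$ for the least $n$ such that $(n,n)$ is feasible.
\end{definition}

All constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $s$, $d$, and $\alpha$. The letters $c$ and $C$ may change from line to line. Throughout the paper,
$$0<\vep\le c_0\sigma,\qquad \sigma\le L,\qquad B=(L/\vep)^{d/s},$$
where $c_0$ is a sufficiently small constant. In particular, $B$ exceeds any constant we need. The next assumption is used only for lower bounds. For the Gaussian kernel on $\R$ it holds for every $\sigma\in(0,\sqrt2)$.

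\begin{assumption}\label{as:two}
There are response values $y_{+1},y_{-1}$ with $\|\sfK(y_{+1},\cdot)-\sfK(y_{-1},\cdot)\|_\cH=\sigma$.
\end{assumption}

Our benchmark is the following form of Ingster's result. A proof is included in Appendix \ref{app:known}.

\begin{proposition}\label{ppn:known}
Suppose $P_Z$ is known. If $n\vep^2/\sigma^2\ge C\sqrt B$, then for every $P_Z$ some test has both errors at most $\alpha$. Under Assumption \ref{as:two}, there is a $P_Z$ for which no test does so when $n\vep^2/\sigma^2\le c_*\sqrt B$, where $c_*>0$ is a constant.
\end{proposition}

\subsection{A Binary Submodel}\label{sec:binary}

Replacing $\sfK$ by $\sfK/\sigma^2$ turns $(\sigma,L,\vep)$ into $(1,L/\sigma,\vep/\sigma)$. We therefore take $\sigma=1$ in all constructions and proofs.

Every lower bound uses the same submodel. Let $X$ be uniform on $\{y_{+1},y_{-1}\}$ and independent of $(Y,Z)$. Let $Y=y_V$, where $V\in\{-1,1\}$ and $\E[V\mid Z]=f(Z)$. Here $f$ is a real function with $|f|\le1$ almost everywhere for $P_Z$. Then Assumption \ref{as:noise} holds, and
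$$g(z)=-\tfrac12f(z)\big(\sfK(y_{+1},\cdot)-\sfK(y_{-1},\cdot)\big).$$
The $X_u$, and any resamples from $P_{X|Z}$, carry no information.

With $r=\lceil s\rceil-1$, let $[f]_s$ be the largest $(s-r)$-H\"older constant on $\R^d$ of a partial derivative of $f$ of order $r$. By Taylor's theorem, there is a constant $c_1$ such that the submodel belongs to $\mathcal P_1$ whenever
\begin{equation}\label{eq:member}
[f]_s\le c_1L\qquad\text{and}\qquad\int f^2\,dP_Z\ge4\vep^2 .
\end{equation}
Shrinking the domain by a factor $\ell$ multiplies $[f]_s$ by $\ell^{-s}$. For functions with disjoint supports we have $[\sum_if_i]_s\le2\max_i[f_i]_s$, because at most two summands matter at any two points.

\section{Lower Bounds}

The effect of having only $m$ covariates is described by the decreasing function
\begin{equation}\label{eq:Gamma}
\Gamma(m)=\begin{cases}
B\,m^{-1/2}& s\le d/2,\\
(L/\vep)^2\,m^{1/2-2s/d}& d/2<s\le3d/4,\\
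(L/\sigma)^2\,(m\vep^2/\sigma^2)^{1/2-2s/d}& s>3d/4.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:lower}
Suppose Assumption \ref{as:two} holds, and that $d\ge3$ or $s\le d/2$. Put $\lambda=\log(L/\vep)$ if $d=3$ and $s>3/2$, and $\lambda=1$ otherwise. There is a constant $c>0$ such that $(n,m)$ is not feasible if
$$\frac{n\vep^2}{\sigma^2}\le c\left(\sqrt B+\lambda^{-2}\,\Gamma(\lambda^2m)\right).$$
This remains true when $P_{X|Z}$ is known and $X,Y$ are conditionally independent given $Z$.
\end{theorem}

The proof is given in Appendix \ref{app:lower}. For $s>d/2$, $m=n$, and $\vep\asymp\sigma$, it has the following outline.

\begin{itemize}
\item We divide the cube into about $n$ cells and rescale each to unit size. A function of H\"older constant $L$ can vary by about $Ln^{-s/d}$ within a cell, which is much more than $\vep$ when $n\ll B$. We choose a random smooth hypersurface as the zero set of the signal. The covariates are placed on two copies of it, shifted by $\pm\delta$, where $\delta\asymp(n/B)^{s/d}$. On these two sheets the signal has size about $\vep$ and opposite signs.

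\item A cell typically contains only a few observations, and these do not locate the surface. Given the covariates, the signs at two well-separated points have correlation $O(\delta^2)$. The cell then contributes $O(\delta^4)$ to the Kullback--Leibler divergence.

\item Close pairs of points reveal more. We mask them with signal-free cells whose covariates cluster according to a power law.
\end{itemize}

The total divergence is $O(n\delta^4)$, which stays small until $n\asymp B^{4s/(4s+d)}$. For $s>3d/4$ and small $\vep/\sigma$, it is more effective to use this construction on a fraction of order $\vep^2/\sigma^2$ of the population, with a signal of size about $\sigma$. This gives the third line of \eqref{eq:Gamma}.

\begin{remark}
The functions $f$ in the proof vanish outside the unit cube. Hence their derivatives of lower order are also $O(L)$, and Theorem \ref{thm:lower} holds for the usual H\"older balls as well.
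\end{remark}

\subsection{Tests Based on Nearest Neighbors}

Call a test a \emph{$K$-NN test} if it uses only the responses, any resamples from $P_{X|Z}$, and the directed Euclidean $K$-NN graph of $Z_1,\dots,Z_n$. The asymptotic, finite-sample, and derandomized tests of \cite{CNB} are all of this kind. They obey a further bound that does not improve with $s$.

\begin{proposition}\label{ppn:knn}
Suppose Assumption \ref{as:two} holds and $d\ge3$. There are $P_0\in\mathcal P_0$ and $P_1\in\mathcal P_1$, the latter with $g$ affine and $L$-Lipschitz, with the following property. For all $1\le K<n$, the Type I error at $P_0$ and the Type II error at $P_1$ of every $K$-NN test sum to at least
$$1-52\left(\frac{n\vep^2}{\sigma L}\right)^2.$$
\end{proposition}

The proof is given in Appendix \ref{app:knn}.

\section{A Test That Attains the Lower Bound}\label{sec:test}

We use $\lfloor n/2\rfloor$ triples for the statistic and all other covariates as a pilot sample. This changes $n$ and $m$ only by constant factors. So we describe the test for $n$ triples and an independent pilot $Z_1',\dots,Z_m'$, where $m\ge n$ and $\sigma=1$. The statistic is
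\begin{equation}\label{eq:Tn}
T_n(\sfG)=\frac1{n-1}\sum_{1\le u\ne v\le n}\sfG(Z_u,Z_v)\,\langle D_u,D_v\rangle_\cH ,
\end{equation}
where $\sfG$ is a positive semidefinite kernel built from the pilot. As in \cite{CNB}, each inner product is a signed sum of four values of $\sfK$.

\subsection{Covered Points}

Let $\cQ_j$ be the partition of $[0,1]^d$ into $N_j=2^{jd}$ dyadic cubes. Let $p$ be the number of monomials of degree less than $s$. For $Q\in\cQ_j$ with center $z_Q$, let $v_Q(z)\in\R^p$ list these monomials evaluated at $2^j(z-z_Q)$. Its entries are at most $1$ in absolute value on $Q$.

\begin{definition}
A finite family of points $z_i\in Q$ \emph{covers} $z\in Q$ if $|\varphi(z)|\le p\max_i|\varphi(z_i)|$ for all real polynomials $\varphi$ of degree less than $s$. The empty family covers nothing. A \emph{spanner} of the family is a subfamily whose vectors $v_Q(z_i)$ form a basis of the span of all the $v_Q(z_i)$, and which has the largest volume among such subfamilies. Ties are broken by index.
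\end{definition}

These are the barycentric spanners of \cite{AK}. By Cramer's rule, each $v_Q(z_i)$ has coordinates in $[-1,1]$ with respect to a spanner. This has two consequences.
\begin{enumerate}
\item[(S1)] A spanner has at most $p$ points and covers every member of the family.
\item[(S2)] If the family covers $z$, then $v_Q(z)$ lies in the span, and its coordinates with respect to the spanner lie in $[-p,p]$.
\end{enumerate}
To see (S2), note that linear functionals of $v_Q$ are polynomials. Apply the covering inequality first to the functionals that vanish on the span, and then to the coordinate functionals.

Let $\cA_j$ be the set of points that are covered by the pilot points in their cube of $\cQ_j$. Then $\cA_0\supseteq\cA_1\supseteq\cdots$. For $Q\in\cQ_j$ and $z\in Q\cap\cA_j$, let $a_Q(z)$ be the coordinate vector from (S2). For $z\in Q\setminus\cA_j$, put $a_Q(z)=0$.

\subsection{The Weights and the Main Result}

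Let $I$ be the least integer with $L2^{-Is}\le\vep/4$, so that $N_I\asymp B$. Let $J$ be the largest integer in $[0,I]$ with $N_J\le\alpha m\vep^2/(16p)$. It exists under the hypothesis of Theorem \ref{thm:upper} below. We define the following kernels, each equal to zero wherever it is not specified.

\begin{itemize}
\item Let $J<j\le I$, and let $Q\in\cQ_j$ have parent $Q^-$. For $z,z'\in Q\cap(\cA_J\setminus\cA_j)$, put
$$\sfG_j(z,z')=v_Q(z)^\top v_Q(z')+a_{Q^-}(z)^\top a_{Q^-}(z').$$
\item Let $Q\in\cQ_I$ and $M_Q=\sum_{i:Z_i'\in Q}v_Q(Z_i')v_Q(Z_i')^\top$, with pseudoinverse $M_Q^+$. For $z,z'\in Q\cap\cA_I$, put
$$\sfG_*(z,z')=v_Q(z)^\top M_Q^+v_Q(z').$$
\end{itemize}

Set
$$h_j=\frac{\sqrt{N_j\wedge m}}{m},\qquad r_j=\sqrt{N_j}\,L2^{-js}+\sqrt m\,\vep,\qquad h_*=h_I,\qquad r_*=\sqrt m\,\vep .$$
With $\mathcal J=\{J+1,\dots,I\}\cup\{*\}$, define
\begin{equation}\label{eq:G}
\Sigma=\sum_{j\in\mathcal J}r_j\sqrt{h_j},\qquad\sfG=\frac1\Sigma\sum_{j\in\mathcal J}\frac{r_j}{\sqrt{h_j}}\,\sfG_j .
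\end{equation}

\begin{theorem}\label{thm:upper}
Let $d\ge1$ and $s>0$. Put $\Lambda=\log(L/\vep)$ if $s\in\{d/2,3d/4\}$, and $\Lambda=1$ otherwise. There are constants $C,C'$ such that $(n,m)$ is feasible if
$$\frac{n\vep^2}{\sigma^2}\ge C\left(\sqrt B+\Lambda^2\,\Gamma(m)\right).$$
Both errors are then at most $\alpha$ for the test that rejects when $T_n(\sfG)>C'$.
\end{theorem}

The proof is given in Appendix \ref{app:upper}. A leave-two-out count bounds the second moment of each $\sfG_j$, uniformly in $P_Z$. To bound the mean of the statistic from below, we expand $g$ at each point, starting from the finest level at which that point is covered.

The ratio $n\vep^2/(\sigma^2\Gamma(n))$ is a positive power of $n/\Psi$. Taking $m=n$ in the two theorems therefore gives the following.

\begin{corollary}\label{cor:main}
Suppose Assumption \ref{as:two} holds, and let $\Psi$ be as in \eqref{eq:Psi}. If $d\ge4$ and $s\notin\{d/2,3d/4\}$, or if $d\ge1$ and $s<d/2$, then
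$$n^*\asymp\frac{\sigma^2}{\vep^2}\sqrt B+\Psi .$$
In all other cases with $d\ge3$ or $s=d/2$, this holds up to a fixed power of $\log(L/\vep)$.
\end{corollary}

\begin{remark}[Unlabeled covariates]
For $s\le3d/4$, we have $\Gamma(m)\le\sqrt B$ exactly when $m\ge B$. So, in the cases where the two theorems match, order $B$ covariates in total are necessary and sufficient to recover the sample size of Proposition \ref{ppn:known}. In the worst case, resampled responses cannot replace them.
\end{remark}

\begin{remark}[Fixed noise and smoothness]\label{rem:fixed}
Let $L$ and $\sigma$ be fixed and let $\vep\to0$. Then $\Psi$ is of larger order than $\sqrt B/\vep^2$ only when $s<d/4$, and it is smaller by a power of $\vep$ when $s>d/4$. Hence, under Assumption \ref{as:two} and in every dimension, the minimax separation in ECMMD is $n^{-2s/(4s+d)}$ for $s\ge d/4$ and $n^{-3s/(4s+2d)}$ for $s<d/4$. Our test uses the values of $s$, $L$, $\sigma$, and $\vep$. We do not study adaptation.
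\end{remark}

\appendix

\section{Proof of Proposition \ref{ppn:known}}\label{app:known}

Recall that $\sigma=1$. For each $j$, let $g_j$ be the function that equals $g_{z_Q}$ on each $Q\in\cQ_j$. Then
\begin{equation}\label{eq:taylor}
\sup_z\|g(z)-g_j(z)\|_\cH\le L2^{-js}.
\end{equation}

For the upper bound, let $\Pi$ be the kernel of the orthogonal projection in $L^2(P_Z)$ onto the piecewise polynomials of degree less than $s$ on $\cQ_I$. Put $\sfG=\Pi/\sqrt{pN_I}$. In the notation of Lemma \ref{lem:ustat}, $\|\sfG\|\le1$. On $\mathcal P_1$, \eqref{eq:taylor} gives $\Theta(\sfG)\ge(\vep^2-\vep^2/16)/\sqrt{pN_I}$. The claim follows from Lemma \ref{lem:ustat}.

For the lower bound, place $M$ disjoint open cubes of side $\asymp M^{-1/d}$ in $(0,1)^d$. Let $\omega_1,\dots,\omega_M$ be rescaled copies of a fixed smooth bump, where $\omega_x$ is supported in the $x$-th cube and equals $1$ on its middle third. For independent uniform signs $\tau_x$,
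\begin{equation}\label{eq:bumps}
\psi_\tau=\sum_{x=1}^M\tau_x\omega_x\qquad\text{satisfies}\qquad[\psi_\tau]_s\le CM^{s/d}.
\end{equation}
Let $P_Z$ be uniform on the union of the middle thirds. Take $f=2\vep\psi_\tau$ and $M=\lfloor cB\rfloor$, so that \eqref{eq:member} holds. With $\tau'$ an independent copy of $\tau$, the $\chi^2$-divergence of the mixture over $\tau$ from the model $f=0$ satisfies
$$1+\chi^2=\E\Big(1+\frac{4\vep^2}M\sum_x\tau_x\tau_x'\Big)^n\le\cosh\Big(\frac{4n\vep^2}M\Big)^M\le\exp\Big(\frac{8n^2\vep^4}M\Big).$$
For small $c_*$, the total variation distance is less than $1-2\alpha$. \qed

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first isolate what is required of a single cell.

\begin{definition}
Let $A\ge1$. An \emph{$(R,\gamma,A)$-cell} is a random pair $(\nu,\psi)$, where $\nu$ is a probability measure on $(0,1)^d$ and $\psi$ is a smooth function supported in $(0,1)^d$, with the following properties.
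\begin{enumerate}
\item[(a)] Almost surely, $[\psi]_s\le R$, and $|\psi|\le1$ almost everywhere for $\nu$.
\item[(b)] $\int\psi^2d\nu=1$ with probability at least $1/4$.
\item[(c)] Let $k\geq 1$, and given $(\nu,\psi)$ let $Z_1,\dots,Z_k$ be independent with law $\nu$. For $S\subseteq\{1,\dots,k\}$, put
$$c_S=\E\Big[\prod_{u\in S}\psi(Z_u)\ \Big|\ Z_1,\dots,Z_k\Big].$$
Then $c_S=0$ if $|S|=1$, and $\E c_S^2\le\gamma A^k$ if $|S|\ge2$.
\end{enumerate}
\end{definition}

The proof rests on three lemmas.

\begin{lemma}\label{lem:glue}
There are constants $C_2,c_2>0$ with the following property. Suppose an $(R,\gamma,A)$-cell exists. Let $w,\theta\in(0,1]$ satisfy $w\theta^2=36\vep^2$, and put $N=\lceil Amw\rceil$. If
$$N\ge C_2,\qquad C_2\theta RN^{s/d}\le L,\qquad An\vep^2\sqrt{\gamma/N}\le c_2,$$
then $(n,m)$ is not feasible, even within the binary submodel.
\end{lemma}

\begin{lemma}\label{lem:collision}
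For all integers $d,M\ge1$, there is a $(CM^{s/d},M^{-2},4)$-cell.
\end{lemma}

\begin{lemma}\label{lem:zero}
Let $d\ge3$ and $0<\delta\le1/3$. There is a $(C/\delta,\delta^4,A)$-cell, with $A=C$ if $d\ge4$ and $A=C\log^2(1/\delta)$ if $d=3$.
\end{lemma}

We deduce the theorem first. By Proposition \ref{ppn:known}, we may assume that $n\vep^2>c_*\sqrt B$. In particular, $m\vep^2$ is large. Write $m'=\lambda^2m$ and $H=c_*/c-1$, where $c$ is the constant in the theorem. By taking $c$ small, we can make $H$ as large as we wish. The hypothesis of the theorem gives
\begin{equation}\label{eq:reduce}
\lambda^{-2}\Gamma(m')\ge H\sqrt B,\qquad n\vep^2\le2c\,\lambda^{-2}\Gamma(m').
\end{equation}

Suppose $s\le d/2$. Take $(w,\theta)=(1,6\vep)$, and use Lemma \ref{lem:collision} with $M=\lfloor c'B/m\rfloor$. If the constant $c'$ is small, the second condition of Lemma \ref{lem:glue} holds. By \eqref{eq:reduce}, $B/m\ge H^2$, so $M\ge1$ and $M\asymp B/m$. Hence $\sqrt{N/\gamma}\asymp\Gamma(m)$, and the third condition follows from \eqref{eq:reduce}.

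Suppose $s>d/2$. Take $(w,\theta)=(1,6\vep)$ if $s\le3d/4$, and $(w,\theta)=(36\vep^2,1)$ otherwise. Let $A=C'\lambda^2$, so that $N\asymp m'w$, and put
$$\delta=C'\theta N^{s/d}/L,$$
where $C'\ge1$ is a large constant. In both cases \eqref{eq:Gamma} gives
$$\sqrt N/\delta^2\asymp\Gamma(m').$$
Since $\theta\ge\vep$, we have $\delta\ge(N/B)^{s/d}$. Therefore
$$H\le\Gamma(m')/\sqrt B\lesssim\delta^{\,d/(2s)-2}.$$
The exponent is negative, so $\delta\le1/3$ once $H$ is large. Also $\delta\ge\vep/L$, so $\log(1/\delta)\le\lambda$ when $d=3$. Lemma \ref{lem:zero} thus supplies a $(C/\delta,\delta^4,A)$-cell. The second condition of Lemma \ref{lem:glue} holds by the choice of $\delta$. The third holds for small $c$, because
$$An\vep^2\delta^2/\sqrt N\asymp\lambda^2n\vep^2/\Gamma(m')\le2c.$$

In every case $N\ge m\vep^2$ is large, which is the first condition. \qed

\subsubsection{Proof of Lemma \ref{lem:glue}}

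Take $N+1$ disjoint cubes of side $\asymp N^{-1/d}$ in $[0,1]^d$. Put independent rescaled copies $(\nu_i,\psi_i)$ of the cell in the first $N$ cubes, and let $\nu_0$ be uniform on the last one. Define
$$P_Z=(1-w)\nu_0+\frac wN\sum_{i=1}^N\nu_i,\qquad f=\theta\sum_{i=1}^N\psi_i.$$
The alternative prior uses $(P_Z,f)$, and the null prior uses $(P_Z,0)$.

If $C_2$ is large, then $[f]_s\le c_1L$. By (b) and Hoeffding's inequality, with probability at least $1-e^{-N/32}$ we have $\int f^2dP_Z\ge w\theta^2/8\ge4\vep^2$. So the alternative prior gives mass at least $1-e^{-N/32}$ to $\mathcal P_1$.

Condition on which cube contains each of the $m$ covariates. This assignment has the same law under both priors, and it is independent of the cells. Given the assignment, the data in different cubes are independent.

Suppose that one of the first $N$ cubes contains $k$ covariates, of which $k'$ have responses. Its covariates have the same law under both priors. Its likelihood ratio is therefore
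$$\sum_S\theta^{|S|}c_S\prod_{u\in S}V_u,$$
where $S$ runs over the subsets of the $k'$ labeled points. Under the null prior, the $V_u$ are independent uniform signs, independent of the covariates. By (c), the $\chi^2$-divergence in this cube is
$$\sum_{|S|\ge2}\theta^{2|S|}\,\E c_S^2\le\theta^4\gamma\binom{k'}2(2A)^k.$$
Each covariate falls in the cube with probability $w/N$. Since $N\ge Amw$,
$$\E\Big[\binom{k'}2(2A)^k\Big]=\binom n2\Big(\frac{2Aw}N\Big)^2\Big(1+\frac{(2A-1)w}N\Big)^{m-2}\le2e^2\Big(\frac{Anw}N\Big)^2.$$
The Kullback--Leibler divergence is additive over the cubes, and in each cube it is at most the $\chi^2$-divergence. Hence the divergence between the two mixtures is at most
$$2e^2A^2\gamma(nw\theta^2)^2/N\le2e^2(36c_2)^2.$$
By Pinsker's inequality, the total variation distance plus $e^{-N/32}$ is less than $1-2\alpha$ when $c_2$ is small and $C_2$ is large. No test can then have both errors at most $\alpha$. \qed

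\subsubsection{Decoy Cells}

Both cells below have the same structure. With probability $1/2$ the cell is \emph{active}. Otherwise it is a \emph{decoy}, and $\psi=0$. Each $Z_u$ is a fixed function of a pair $(x_u,t_u)$. Write $\mathbf x=(x_1,\dots,x_k)$ and $\mathbf t=(t_1,\dots,t_k)$.

In an active cell, $\mathbf x$ has law $\mu^k$ for a fixed probability measure $\mu$. In a decoy, it has a density $\pi_k$ with respect to $\mu^k$. The conditional law of $\mathbf t$ given $\mathbf x$ is the same in the two cases. Put
$$\bar c_S=\E\Big[\prod_{u\in S}\psi(Z_u)\ \Big|\ \mathbf x,\mathbf t,\ \text{active}\Big].$$
The posterior probability of an active cell is $1/(1+\pi_k(\mathbf x))$, and the marginal density of $\mathbf x$ is $(1+\pi_k)/2$. Thus $c_S$ is a conditional expectation of $\bar c_S/(1+\pi_k)$. In particular, $c_S=0$ if $\bar c_S=0$. By Jensen's inequality,
\begin{equation}\label{eq:decoy}
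\E c_S^2\le\int\frac{\E[\bar c_S^{\,2}\mid\mathbf x]}{1+\pi_k(\mathbf x)}\,d\mu^k(\mathbf x).
\end{equation}

\subsubsection{Proof of Lemma \ref{lem:collision}}

Use the $M$ cubes from \eqref{eq:bumps}. Here $x_u\in\{1,\dots,M\}$ selects a cube, and $t_u$ is an independent uniform relative position in its middle third. Let $\mu$ be uniform. An active cell has $\psi=\psi_\tau$. A decoy draws one index $\zeta$ uniformly, and then draws each $x_u$ from the equal mixture of $\mu$ and the point mass at $\zeta$. Properties (a) and (b) are immediate.

We have $\bar c_S=\E[\prod_{u\in S}\tau_{x_u}\mid\mathbf x]$. This vanishes if $|S|=1$. For $|S|\ge2$ it vanishes unless two of the $x_u$ coincide. That event has $\mu^k$-probability at most $2^k/M$, and on it
$$\pi_k(\mathbf x)=\frac1M\sum_{\zeta=1}^M\prod_{u=1}^k\frac{1+M\one\{x_u=\zeta\}}2\ge2^{-k}M.$$
Now \eqref{eq:decoy} gives $\E c_S^2\le4^kM^{-2}$. \qed

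\subsubsection{Proof of Lemma \ref{lem:zero}}

Write $d'=d-1$, let $|\cdot|$ denote the Euclidean norm, and let $\mu$ be uniform on $[-1,1]^{d'}$.

\emph{Step 1: the random surface.} Let $\xi=(\xi_\beta)$ be independent standard Gaussians, indexed by the multi-indices $\beta\in\{0,1,\dots\}^{d'}$. Write $|\beta|$ for the degree, and put
$$F_\xi(x)=\sum_\beta8^{-|\beta|}\xi_\beta x^\beta,\qquad\|\xi\|_\circ^2=\sum_\beta4^{-|\beta|}\xi_\beta^2 .$$
Then $\E\|\xi\|_\circ^2=(4/3)^{d'}$ and $|\xi_\beta|\le2^{|\beta|}\|\xi\|_\circ$. So on $[-2,2]^{d'}$, each derivative of $F_\xi$ of a fixed order is bounded by a constant times $\|\xi\|_\circ$.

Let $\Phi(\xi)$ be a fixed smooth, compactly supported function of $\|\xi\|_\circ^2$. We take it to have values in $[0,1]$ and to equal $1$ when $\|\xi\|_\circ^2\le2(4/3)^{d'}$. By Markov's inequality, $\Phi(\xi)=1$ with probability at least $1/2$. Since $\|\cdot\|_\circ\le\|\cdot\|_2$, the first and second derivatives of $\Phi$ along unit vectors of $\ell^2$ are bounded by a constant. Fix a constant $T$ such that $|F_\xi|+1\le T$ on $[-2,2]^{d'}$ whenever $\Phi(\xi)\ne0$.

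\emph{Step 2: the cell.} Put $q=2$ if $d\ge4$, and $q=2-1/\log(1/\delta)$ if $d=3$. Then $1\le q\le2$ and $q<d'$. Put $q'=(q+d')/2$, which lies in $(q,d')$.

In an active cell, $x$ has law $\mu$. In a decoy, draw one center $\zeta$ from $\mu$, and let $x$ have density proportional to $|x-\zeta|^{-q'}$ with respect to $\mu$. In both cases, with an independent uniform sign $U$, set
$$t=F_\xi(x)+\delta U,\qquad Z=\iota(x,\bar t\,),\qquad\text{where}\quad\iota(x,t)=(\tfrac12,\dots,\tfrac12)+\tfrac16(x,t/T)$$
and $\bar t$ is $t$ clipped to $[-T,T]$. Let $\nu$ be the law of $Z$ given $\xi$, $\zeta$, and the type of the cell. Thus $\xi$ and $\zeta$ are shared by all points of the cell, while $(x,U)$ is drawn afresh for each point.

Let $\omega$ be a smooth function that equals $1$ on $[-1,1]^d$ and is supported in $(-2,2)^d$. In an active cell, draw one more uniform sign $\tau$ and define
$$\psi(\iota(x,t))=\tau\,\Phi(\xi)\,\omega(x,t/T)\,\frac{t-F_\xi(x)}\delta ,$$
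with $\psi=0$ off the support of the cutoff. Then $[\psi]_s\le C/\delta$. No clipping occurs when $\Phi(\xi)\ne0$. Hence $\psi(Z)=\tau\Phi(\xi)U$ in an active cell. This proves (a) and (b). The symmetry of $\tau$ gives $\bar c_S=0$ for $|S|=1$.

\emph{Step 3: the signs are hidden.} Work in an active cell, and fix distinct $x_1,\dots,x_k$ with $k\ge2$. Put
$$W(\mathbf x)=\max_u\prod_{v\ne u}|x_u-x_v|^{-1}.$$
For each $u$, define a finitely supported sequence $\ell_u$ by
$$F_{\ell_u}(x)=\prod_{v\ne u}\frac{\langle x-x_v,x_u-x_v\rangle}{|x_u-x_v|^2}.$$
This polynomial equals $1$ at $x_u$ and $0$ at the other points. The norm $\sum_\beta8^{|\beta|}|b_\beta|$ of a polynomial $\sum_\beta b_\beta x^\beta$ is submultiplicative, and the factor indexed by $v$ has norm at most $9\sqrt{d'}/|x_u-x_v|$. Hence $\|\ell_u\|_2\le\|\ell_u\|_1\le C^kW(\mathbf x)$.

Let $|S|\ge2$, choose distinct $u,v\in S$, and put $\tilde\xi=\xi+\delta U_u\ell_u+\delta U_v\ell_v$. Then
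$$t_u=F_{\tilde\xi}(x_u),\qquad t_v=F_{\tilde\xi}(x_v),\qquad t_i=F_{\tilde\xi}(x_i)+\delta U_i\quad(i\ne u,v).$$
So $\mathbf t$ is a function of $\tilde\xi$ and $(U_i)_{i\ne u,v}$. These remaining signs, together with $\tau$, are independent of $(\xi,U_u,U_v)$. Conditioning on all of them and on $\tilde\xi$, and applying Jensen's inequality, we get
$$\E[\bar c_S^{\,2}\mid\mathbf x]\le\E\Big[\E\big[\Phi(\xi)^{|S|}U_uU_v\mid\tilde\xi\,\big]^2\Big].$$
The first two derivatives of $\Phi^{|S|}$ are bounded by $Ck^2$. We apply Lemma \ref{lem:gauss} with $\eta=C^k\delta W$ if this is at most $1$, and use $|\bar c_S|\le1$ otherwise. The result is
\begin{equation}\label{eq:hidden}
\E[\bar c_S^{\,2}\mid\mathbf x]\le C^k\min\{1,(\delta W)^4\}\le C^k(\delta W)^{2q}.
\end{equation}

\emph{Step 4: close points are masked.} Put $A_0=1+1/(d'-q)$. Uniformly in $\zeta$, the $\mu$-integrals of $|x-\zeta|^{-q}$ and $|x-\zeta|^{-q'}$ are at most $CA_0$. Bounding the maximum in $W$ by a sum gives
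\begin{equation}\label{eq:Wint}
\int W^q\,d\mu^k\le(CA_0)^k.
\end{equation}
The bound on the normalizing constant of the decoy gives
$$\pi_k(\mathbf x)\ge(CA_0)^{-k}\int\prod_{v=1}^k|x_v-\zeta|^{-q'}\,d\mu(\zeta).$$

Let $u$ attain the maximum in $W$, and let $r=\min_{v\ne u}|x_u-x_v|$. The ball of radius $r$ about $x_u$ has $\mu$-measure at least $cr^{d'}$. For $\zeta$ in this ball, $|x_u-\zeta|\le r$, and $|x_v-\zeta|\le2|x_v-x_u|$ for $v\ne u$. The last integral is therefore at least
$$c^k\,r^{d'-q'}\prod_{v\ne u}|x_u-x_v|^{-q'}.$$
In this expression the distance from $x_u$ to its nearest neighbor has total exponent $d'-2q'=-q$. For every other $v$ we have $|x_u-x_v|^{-q'}\ge c|x_u-x_v|^{-q}$, because $q'>q$ and the distances are bounded. Hence
\begin{equation}\label{eq:pilower}
\pi_k(\mathbf x)\ge(CA_0)^{-k}W(\mathbf x)^q.
\end{equation}

Substituting \eqref{eq:hidden} and \eqref{eq:pilower} in \eqref{eq:decoy}, and then using \eqref{eq:Wint}, we obtain
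$$\E c_S^2\le(CA_0)^k\,\delta^{2q}\int W^q\,d\mu^k\le(CA_0^2)^k\,\delta^{2q}.$$
If $d\ge4$, then $A_0\le2$ and $\delta^{2q}=\delta^4$. If $d=3$, then $A_0\le2\log(1/\delta)$ and $\delta^{2q}=e^2\delta^4$. This proves (c). \qed

\subsection{Proof of Proposition \ref{ppn:knn}}\label{app:knn}

Put $h=1/(2L)\le1/2$. Let $x$ be uniform on $[0,1]^2$, let $b$ be Bernoulli with mean $4\vep^2$, and let $U$ be a uniform sign, all independent. In the binary submodel, take
\begin{align*}
P_1&:\quad Z=(x,\tfrac12+hbU,0,\dots,0),\qquad f(z)=(z_3-\tfrac12)/h,\\
P_0&:\quad Z=(x,\tfrac12+hb,0,\dots,0),\qquad\ \ f=0.
\end{align*}
Under $P_1$, the function $g$ is affine and $L$-Lipschitz, so Assumption \ref{as:smooth} holds for every $s$. Since $f(Z)=bU$, we also have $\mathrm{ECMMD}=\vep$.

Build both samples of covariates from the same variables $(x_u,b_u,U_u)$, and call their $K$-NN graphs $\mathcal G_1$ and $\mathcal G_0$. Ties have probability zero. Under $P_1$, $V_u=U_u$ if $b_u=1$, and $V_u$ is a fresh uniform sign otherwise. So $(V_u)_{u\le n}$ is uniform and independent of $\mathcal G_0$. The pair $((V_u),\mathcal G_0)$ thus has exactly the law that a $K$-NN test sees under $P_0$. It remains to bound the probability that $\mathcal G_1\ne\mathcal G_0$.

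In passing from the covariates of $P_0$ to those of $P_1$, the squared distance between $u$ and $v$ changes only if $b_u=b_v=1$ and $U_u\ne U_v$. It then increases from $|x_u-x_v|^2$ by $4h^2$. No distance decreases. So if the graph changes, some vertex $u$ loses a neighbor $v$ with $b_u=b_v=1$.

Let $\varrho$ be the $K$-th smallest squared distance from $u$ to the points other than $u$ and $v$, in the sample from $P_0$. (For $K=n-1$ there is nothing to prove.) The loss of $v$ forces $|x_u-x_v|^2\in[\varrho-4h^2,\varrho]$. The value $\varrho$ does not involve $x_v$. Given all the other variables, the event therefore requires $x_v$ to lie in a fixed annulus of area at most $4\pi h^2\le13h^2$. A union bound over the pairs $(u,v)$ gives the probability bound $n^2(4\vep^2)^2\cdot13h^2=52(n\vep^2/L)^2$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We use the notation $\|\sfG\|$ and $\Theta(\sfG)$ of Lemma \ref{lem:ustat}. In the next two lemmas, probabilities and expectations refer to the pilot.

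\begin{lemma}\label{lem:pilot}
For every $P_Z$, we have $\E P_Z(\cA_J^c)\le pN_J/(m+1)$, and $\E\|\sfG_j\|^2\le Ch_j^2$ for all $j\in\mathcal J$.
\end{lemma}

\begin{lemma}\label{lem:signal}
For every distribution in $\mathcal P_1$, we have $\Theta(\sfG)\ge c\,\vep^4/\Sigma^2$ with probability at least $1-\alpha/2$.
\end{lemma}

By Lemma \ref{lem:pilot}, \eqref{eq:G}, and Minkowski's inequality, $\E\|\sfG\|^2\le C$. So there is a constant $b$ such that $\|\sfG\|\le b$ with probability at least $1-\alpha/4$. Take $C'=4b/\sqrt\alpha$ and apply Lemma \ref{lem:ustat} conditionally on the pilot. The Type I error is at most $\alpha/2$. By Lemma \ref{lem:signal}, the Type II error is at most $\alpha$ as soon as $n\vep^2\ge C\Sigma^2/\vep^2$. It remains to show that
\begin{equation}\label{eq:Sigma}
\Sigma\lesssim\vep B^{1/4}+\vep\Lambda\sqrt{\Gamma(m)}.
\end{equation}

Write $\kappa=s/d$. Since $N_I\asymp B$,
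$$\Sigma\lesssim\vep B^{1/4}+\frac L{\sqrt m}\,\Sigma',\qquad\text{where}\quad\Sigma'=\sum_{J<j\le I}(N_j\wedge m)^{1/4}N_j^{1/2-\kappa}.$$
The sum has $O(\log(L/\vep))$ terms, and it is geometric on each side of $N_j=m$. If it is not empty, then $N_{J+1}\gtrsim m\vep^2$. Therefore
$$\Sigma'\lesssim\begin{cases}\Lambda\, m^{1/4}B^{1/2-\kappa}&\kappa\le1/2,\\ \Lambda\, m^{3/4-\kappa}&1/2<\kappa\le3/4,\\(m\vep^2)^{3/4-\kappa}&\kappa>3/4.\end{cases}$$
Multiplying by $L/\sqrt m$ and using $LB^{-\kappa}=\vep$ gives $\vep\Lambda\sqrt{\Gamma(m)}$ in each case. This proves \eqref{eq:Sigma}. \qed

\subsection{Proof of Lemma \ref{lem:pilot}}

Take $m+1$ independent draws from $P_Z$. By (S1), at most $p$ of the points in a cube fail to be covered by the other points in that cube. Exchangeability gives the first claim.

For the second claim, take $m+2$ independent draws $z_1,\dots,z_{m+2}$. Let $\sfG_j^{uv}$ be the kernel built from the $m$ points other than $z_u$ and $z_v$. Then
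$$\E\|\sfG_j\|^2=\frac1{(m+2)(m+1)}\,\E\sum_{u\ne v}\sfG_j^{uv}(z_u,z_v)^2.$$
Only pairs in a common cube contribute. At most $N_j\wedge(m+2)$ cubes are occupied, where $N_*=N_I$. So it suffices to show that each cube $Q$ contributes at most a constant to the sum.

Let $j\ne*$. By (S2), $|\sfG_j^{uv}|\le p+p^3$. A pair contributes only if neither of its members is covered by the remaining points of $Q$. By (S1), one member must then belong to the spanner of all the points in $Q$; call it $z_u$. By (S1) again, the other member must belong to the spanner of the points in $Q$ other than $z_u$. So at most $p^2$ unordered pairs contribute.

Let $j=*$. Write $\mathbf v_u=v_Q(z_u)$, and let $M$ be the sum of $\mathbf v_u\mathbf v_u^\top$ over all the points in $Q$. The matrix with entries $\Pi_{uv}=\mathbf v_u^\top M^+\mathbf v_v$ is an orthogonal projection of rank at most $p$. Hence $\sum_{u,v}\Pi_{uv}^2\le p$.

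A pair contributes only if both of its members are covered by the remaining points. For such a pair, put $M_0=M-\mathbf v_u\mathbf v_u^\top-\mathbf v_v\mathbf v_v^\top$. By (S2), $\mathbf v_u$ and $\mathbf v_v$ lie in the range of $M_0$. Let $\Omega$ be their $2\times2$ Gram matrix with respect to $M_0^+$, so that $\Omega_{12}=\sfG_*^{uv}(z_u,z_v)$. The covering inequality gives
$$\Omega_{11}=\sup\Big\{\varphi(z_u)^2:\sum_{i\ne u,v,\ z_i\in Q}\varphi(z_i)^2\le1\Big\}\le p^2,$$
where $\varphi$ ranges over the polynomials of degree less than $s$. Likewise $\Omega_{22}\le p^2$.

By the Woodbury identity on the range of $M_0$, the block of $\Pi$ indexed by $\{u,v\}$ equals $\mathrm{Id}-(\mathrm{Id}+\Omega)^{-1}$. Thus
$$|\Omega_{12}|=|\Pi_{uv}|\det(\mathrm{Id}+\Omega)\le(1+p^2)^2|\Pi_{uv}|.$$
So the cube contributes at most $p(1+p^2)^4$. \qed

\subsection{Proof of Lemma \ref{lem:signal}}

Let $\Delta=\mathrm{ECMMD}\ge\vep$, and let $g_j$ be as in \eqref{eq:taylor}. By Lemma \ref{lem:pilot} and the choice of $J$, we have $P_Z(\cA_J^c)\le\vep^2/4$ with probability at least $1-\alpha/4$. Assumption \ref{as:noise} gives $\|g(Z)\|_\cH\le1$ almost surely. So on this event
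\begin{equation}\label{eq:corr}
\int_{\cA_J}\langle g,g_I\rangle_\cH\,dP_Z\ge\Delta^2-\frac{\vep^2}4-\frac{\Delta\vep}4\ge\frac{\Delta^2}2.
\end{equation}

Define
$$f_*=\one_{\cA_I}g_I,\qquad f_j=\one_{\cA_J\setminus\cA_j}\big(g_j-g_{j-1}+\one_{\cA_{j-1}}g_{j-1}\big)\quad(J<j\le I).$$
We claim that
\begin{equation}\label{eq:telescope}
\one_{\cA_J}g_I=\sum_{j\in\mathcal J}f_j.
\end{equation}
Both sides vanish outside $\cA_J$. For $z\in\cA_J$, let $i\le I$ be the last level with $z\in\cA_i$. If $i=I$, only $f_*$ contributes. Otherwise the differences sum to $g_I-g_i$, and the term $j=i+1$ supplies $g_i$. This proves the claim.

Each $\sfG_j$ has the form $\sum_\iota\phi_\iota(z)\phi_\iota(z')$ for finitely many real features $\phi_\iota$. Suppose that $f_j=\sum_\iota b_\iota\phi_\iota$ with $b_\iota\in\cH$, and put $\rho_j^2=\sum_\iota\|b_\iota\|_\cH^2$. Then the Cauchy--Schwarz inequality gives
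\begin{equation}\label{eq:dual}
\int\langle g,f_j\rangle_\cH\,dP_Z\le\rho_j\sqrt{\Theta(\sfG_j)}.
\end{equation}
We now find such representations with
\begin{equation}\label{eq:rho}
\E\rho_j^2\le C(\Delta/\vep)^2r_j^2.
\end{equation}

Let $j\ne*$. The features are the coordinates of $v_Q$ and $a_{Q^-}$, restricted to $Q\cap(\cA_J\setminus\cA_j)$, for $Q\in\cQ_j$. On $Q$, the polynomial $g_j-g_{j-1}$ has norm at most $CL2^{-js}$. Its coefficients in the basis $v_Q$ obey a bound of the same order. To see this, take inner products with unit vectors of $\cH$ and use the equivalence of norms on real polynomials. On $Q^-\cap\cA_{j-1}$ we have
$$g_{j-1}(z)=\sum_ia_{Q^-,i}(z)\,g_{j-1}(Z_i'),$$
where the sum runs over the spanner of the pilot points in $Q^-$. Moreover, $\|g_{j-1}(Z_i')\|_\cH\le\|g(Z_i')\|_\cH+CL2^{-js}$. Each spanner has at most $p$ points, and each pilot point serves at most $2^d$ cubes $Q$. Hence
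$$\rho_j^2\le C\Big(N_jL^22^{-2js}+\sum_{i=1}^m\|g(Z_i')\|_\cH^2\Big).$$
The last sum has mean $m\Delta^2$, which gives \eqref{eq:rho}.

Let $j=*$. The features are the coordinates of $(M_Q^+)^{1/2}v_Q$, restricted to $Q\cap\cA_I$, for $Q\in\cQ_I$. On $Q$, write $g_I=\Xi_Qv_Q$ for a linear map $\Xi_Q:\R^p\to\cH$. By (S2), on $Q\cap\cA_I$ we have $g_I=\Xi_QM_Q^{1/2}(M_Q^+)^{1/2}v_Q$. Hence
$$\rho_*^2=\sum_Q\|\Xi_QM_Q^{1/2}\|_{\mathrm{HS}}^2=\sum_{i=1}^m\|g_I(Z_i')\|_\cH^2.$$
Its mean is at most $m(\Delta+\vep/4)^2$, which again gives \eqref{eq:rho}.

By \eqref{eq:rho} and Markov's inequality, with probability at least $1-\alpha/4$,
$$\sum_{j\in\mathcal J}\frac{\sqrt{h_j}}{r_j}\rho_j^2\le C(\Delta/\vep)^2\,\Sigma.$$
On the intersection of the two events, we combine \eqref{eq:corr}, \eqref{eq:telescope}, and \eqref{eq:dual}. Since $\Theta$ is linear in the kernel,
$$\frac{\Delta^2}2\le\Big(\sum_{j\in\mathcal J}\frac{r_j}{\sqrt{h_j}}\Theta(\sfG_j)\Big)^{1/2}\Big(\sum_{j\in\mathcal J}\frac{\sqrt{h_j}}{r_j}\rho_j^2\Big)^{1/2}\le C\,\Sigma\sqrt{\Theta(\sfG)}\,\frac\Delta\vep .$$
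The lemma follows because $\Delta\ge\vep$. \qed

\section{Technical Results}

\begin{lemma}\label{lem:ustat}
Suppose Assumption \ref{as:noise} holds with $\sigma=1$, and let $n\ge2$. Let $\sfG(z,z')=\sum_\iota\phi_\iota(z)\phi_\iota(z')$ be a fixed finite sum with $\phi_\iota\in L^2(P_Z)$. Let $\|\sfG\|$ be its norm in $L^2(P_Z\times P_Z)$, and put
$$\Theta(\sfG)=\iint\sfG(z,z')\langle g(z),g(z')\rangle_\cH\,dP_Z(z)\,dP_Z(z')=\sum_\iota\Big\|\int\phi_\iota\,g\,dP_Z\Big\|_\cH^2.$$
Suppose $\|\sfG\|\le b$, where $b>0$. Then the event $T_n(\sfG)>4b/\sqrt\alpha$ has probability at most $\alpha/4$ if $g=0$, and at least $1-\alpha/4$ if $n\Theta(\sfG)\ge Cb$.
\end{lemma}

\begin{proof}
By \eqref{eq:Tn}, $T_n(\sfG)/n$ is a $U$-statistic of order two with mean $\Theta(\sfG)$. Its kernel has second moment at most $\|\sfG\|^2$. The conditional mean of the kernel given one observation is $\langle D,(\sfG g)(Z)\rangle_\cH$, where $\sfG$ acts as an integral operator. This operator is positive and has norm at most $b$. So the conditional mean has second moment at most $\E\|(\sfG g)(Z)\|_\cH^2\le b\,\Theta(\sfG)$. Hoeffding's variance formula gives
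$$\operatorname{Var}T_n(\sfG)\le4bn\Theta(\sfG)+4b^2.$$
Both claims follow from Chebyshev's inequality.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\xi$ be a standard Gaussian sequence, and let $U_1,U_2$ be uniform signs, all independent. Let $h_1,h_2$ be finitely supported sequences with $\|h_i\|_2\le\eta\le1$, and put $\tilde\xi=\xi+U_1h_1+U_2h_2$. Let $\Phi$ take values in $[0,1]$. Suppose that its first and mixed second derivatives along unit vectors of $\ell^2$ are bounded by $b\ge1$. Then
$$\E\Big[\E\big[\Phi(\xi)U_1U_2\mid\tilde\xi\,\big]^2\Big]\le Cb^2\eta^4.$$
\end{lemma}

\begin{proof}
Put $a_i=\langle\tilde\xi,h_i\rangle$ and $a_{12}=-\langle h_1,h_2\rangle$, so that $|a_{12}|\le\eta^2$. Given $\tilde\xi$, the probability that $(U_1,U_2)=(u_1,u_2)$ is proportional to
$$\exp(a_1u_1+a_2u_2+a_{12}u_1u_2).$$
If $a_{12}$ is replaced by $0$, the signs are independent with means $\tanh a_1$ and $\tanh a_2$. The derivative in $a_{12}$ of the mean of $U_1$, $U_2$, or $U_1U_2$ is a covariance of two signs. It is therefore at most $1$ in absolute value. Hence
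$$|\E[U_i\mid\tilde\xi\,]|\le|a_i|+\eta^2,\qquad|\E[U_1U_2\mid\tilde\xi\,]|\le|a_1a_2|+\eta^2.$$

For $u_1,u_2\in\{-1,1\}$, expand
$$\Phi(\tilde\xi-u_1h_1-u_2h_2)=\Phi_0+\Phi_1u_1+\Phi_2u_2+\Phi_{12}u_1u_2.$$
The coefficients are functions of $\tilde\xi$. The assumptions on $\Phi$ give $|\Phi_0|\le1$, $|\Phi_1|,|\Phi_2|\le b\eta$, and $|\Phi_{12}|\le b\eta^2$. Multiplying by $u_1u_2$ and taking conditional means, we get
$$\big|\E[\Phi(\xi)U_1U_2\mid\tilde\xi\,]\big|\le|a_1a_2|+b\eta(|a_1|+|a_2|)+4b\eta^2.$$
Finally, $a_i$ differs by at most $2\eta^2$ from a centered Gaussian variable of variance at most $\eta^2$. So $\E a_i^4\le C\eta^4$, and the lemma follows from the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
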